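\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[mathscr]{euscript}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LB}{\mathscr{LB}}
\newcommand{\UB}{\mathscr{UB}}
\newcommand{\LOSS}{\mathrm{LOSS}}
\newcommand{\ERL}{\mathrm{ERL}}

\title{Bounds for the $(r,q)$ lost sales system with Poisson demand and constant
lead time: a short proof of the lower bound and a partial proof of the upper bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Johnston (2013) stated a lower bound $\LB$ and an upper bound $\UB$ on the fraction
of sales lost by an $(r,q)$ system with unit Poisson demand and constant lead time.
We write the total stockout time as a maximum over sets of well-separated orders.
This gives the lower bound, at full strength, in a few lines.
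For the upper bound we fall short of the full statement.
We prove it when $r<2q$, when $q$ divides $r+1$, and when the mean lead time demand
is below an explicit threshold. For all parameters we prove it up to a factor
of at most $\min\{3/2,\,1+(q-1)/(r+1)\}$.
The original proof does not settle the remaining cases, because its key lemma
fails on a path with five demands.
We also show that the full upper bound would imply an inequality for last-passage
percolation with gamma weights, for which we know no proof.
\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

Under an $(r,q)$ policy, $q$ units are ordered whenever the inventory position
falls to $r$. Suppose that customers arrive in a Poisson stream, ask for one unit
each, and leave if there is no stock, and that the lead time is constant.
The basic measure of service is the long run fraction $\gamma$ of demand that is lost.

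There are classical formulas for $\gamma$ in two cases. If $r<q$, at most one order
is outstanding and a renewal argument applies \citep{HW}. If $q=1$, the system is an
Erlang loss system \citep{Takacs}. \citet{JT} treat several outstanding orders with
Erlang lead times, and \citet{BV} survey the field.

\citet{Johnston} extended the two classical formulas to expressions $\LB$ and $\UB$,
and stated that $\LB\le\gamma\le\UB$ for all parameters (his Theorems 2 and 3).
Both of his arguments compare the system with others in which deliveries are brought
forward. The argument for $\UB$ takes nine claims and an infinite sequence of
auxiliary systems. We know of no other proof of either bound.

Our approach is to solve the recursion for the sale epochs and read the bounds off
the solution. Solving a queueing recursion as a maximum over paths is a standard
device \citep{GW,BCOQ}. The choice of orders that gives $\LB$ is Johnston's, as is
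the idea of comparing with the $(r,1)$ system. \citet{Hu} also compares the $(r,q)$
and $(r,1)$ policies, in order to bound costs.

The result is a complete proof of $\LB\le\gamma$ and a partial proof of
$\gamma\le\UB$. \emph{We neither prove nor disprove $\gamma\le\UB$ for all
parameters.} Johnston's argument for it rests on his Lemma 2, which is false, so as
far as we know the general statement is open.

Section~\ref{sec:formula} derives the formula for the stockout time.
Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:upper} contains our
upper bounds, the counterexample, and the connection with last-passage percolation.
Section~\ref{sec:num} compares the bounds numerically.

\subsection{Notation}

Throughout, $r\ge0$ and $q\ge1$ are integers. We choose the unit of time so that the
demand rate is $1$. The lead time then equals the mean lead time demand $x>0$.
Table~\ref{tab:notation} lists the other symbols.

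\begin{table}[ht]
\centering
\caption{Notation}\label{tab:notation}
\begin{tabular}{|rl|}
\hline
$m$ & $\lfloor (r+q)/q\rfloor$, the largest possible number of outstanding orders.\\
$M$ & $mq$, the least multiple of $q$ that exceeds $r$.\\
$s$ & $M-r-1$, so that $0\le s\le q-1$.\\
$\gamma$ & Long run fraction of time out of stock, and of demand lost.\\
$\ell$ & $M\gamma/(1-\gamma)$, so that $\gamma=\ell/(\ell+M)$.\\
$N$, $p_k$ & A Poisson variable with mean $x$, and $p_k=\Pr(N=k)$.\\
$\mathrm{Gamma}(k)$ & The law of a sum of $k$ independent exponentials of mean $1$.\\
\hline
\end{tabular}
\end{table}

\section{Relationship between $\gamma$ and sets of separated orders}\label{sec:formula}

Start at time $T_0=0$ with $r$ units on hand and one order just placed. Number the
units in order of delivery, sell them in that order, and let $T_n$ be the epoch at
which unit $n$ is sold. Orders are placed at the epochs $T_j$ with $j=0,q,2q,\dots$.
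The order placed at $T_j$ brings units $j+r+1,\dots,j+r+q$ at time $T_j+x$.

Let $E_n$ be the time with positive stock between $T_{n-1}$ and $T_n$. This is the
wait from a stopping time to the next demand, so the $E_n$ are independent
exponentials of mean $1$. A stockout can precede only the first unit of an order.
Hence
\begin{equation}\label{eq:T}
T_n=E_n+
\begin{cases}
\max(T_{n-1},\,T_j+x) & \text{if } j=n-r-1\in\{0,q,2q,\dots\},\\
T_{n-1} & \text{otherwise.}
\end{cases}
\end{equation}
The total stockout time before the $n$th sale is $W_n=T_n-(E_1+\dots+E_n)$. Put
\[
Y_j=x-(E_{j+1}+\dots+E_{j+r}).
\]
In the first case of \eqref{eq:T} we get $W_n=\max(W_{n-1},\,W_j+Y_j)$, and in the
second $W_n=W_{n-1}$.

Call a set $J\subset\{0,q,2q,\dots\}$ \emph{admissible} if any two of its elements
differ by more than $r$, or equivalently by at least $M$. The empty set is allowed.
Then
\begin{equation}\label{eq:W}
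W_n=\max\Big\{\sum_{j\in J}Y_j:\ J\subset[0,n-r-1]\text{ admissible}\Big\}.
\end{equation}
Indeed, both sides vanish for $n\le r$. Splitting the maximum according to whether
$n-r-1\in J$ shows that they obey the same recursion.

Let $Z_{a,b}$ be the same maximum over admissible subsets of $[qa,qb)$. This array is
stationary and ergodic, $0\le Z_{a,b}\le(b-a)x$, and $Z_{a,c}\le Z_{a,b}+Z_{b,c}$.
By the subadditive ergodic theorem \citep{Kingman68}, $Z_{0,k}/k$ converges to a
constant almost surely and in mean. So does $W_n/n$, and we call its limit $w$.
Since $T_n/n\to1+w$, the fraction of time out of stock is $w/(1+w)$. Sales occur at
rate $1/(1+w)$, so this is also the fraction of demand lost.

The starting state does not affect these limits. From any other state, restart the
clock when a sale first triggers an order. The $r$ units ahead of that order are all
delivered within time $x$, so by induction each $T_n$ increases by at most $x$.
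We have proved the following.

\begin{theorem}\label{thm:formula}
The stockout time is given by \eqref{eq:W}, and
$\displaystyle \ell=M\lim_{n\to\infty}\E W_n/n$.
\end{theorem}

\section{A lower bound for $\gamma$}\label{sec:lower}

Write $\LOSS=\E(N-r)^+$. Johnston's lower bound is
\[
\LB=\frac{\LOSS}{\LOSS+M}.
\]

\begin{theorem}\label{thm:lower}
For all $r$, $q$ and $x$,
\begin{equation}\label{eq:sandwich}
\LOSS\le\ell\le m\cdot\LOSS .
\end{equation}
In particular $\LB\le\gamma$, with equality when $r<q$.
\end{theorem}

\subsection{Proof of $\LB$}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Every set of nonnegative multiples of $M$ is admissible, and every admissible set
consists of multiples of $q$. So \eqref{eq:W} gives
\[
\sum_{M\mid j}Y_j^+\ \le\ W_n\ \le\ \sum_{q\mid j}Y_j^+ ,
\]
where $0\le j\le n-r-1$ in both sums. Now $Y_j^+$ is distributed as the time left in
$[0,x]$ after the $r$th point of a unit Poisson process. Its mean is the expected
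number of points in that remaining time, which is $\LOSS$.
Theorem~\ref{thm:formula} gives \eqref{eq:sandwich}. If $r<q$, then $m=1$.
\end{proof}

\section{An upper bound for $\gamma$}\label{sec:upper}

Johnston's upper bound can be written as
\[
\UB=\frac{\ERL}{\ERL+M},\qquad\text{where}\quad
\ERL=\ERL(x)=\frac{x\,p_r}{p_0+\dots+p_r}.
\]
Thus $\gamma\le\UB$ means $\ell\le\ERL$.

Like Johnston, we use Erlang's loss formula \citep{Takacs}. It says that $c$ servers
with no waiting room, Poisson arrivals of rate $1$ and i.i.d.\ service times of mean
$x$ lose the fraction $p_c/(p_0+\dots+p_c)$ of arrivals. The outstanding orders of
the $(r,1)$ system form such a system with $c=r+1$. Therefore
\begin{equation}\label{eq:erlang}
\ell=\ERL\qquad\text{when } q=1 .
\end{equation}

\begin{theorem}\label{thm:general}
For all $r$, $q$ and $x$,
\[
\ell\le\frac{M}{r+1}\,\ERL\qquad\text{and}\qquad \ell\le\ERL+2\sqrt{s}.
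\]
Consequently
\[
\gamma\le\frac{\ERL}{\ERL+r+1}\le\frac{M}{r+1}\,\UB
\qquad\text{and}\qquad
\gamma\le\UB+\frac{2\sqrt{s}}{M}.
\]
\end{theorem}

\begin{theorem}\label{thm:exact}
The bound $\gamma\le\UB$ holds in each of the following cases:
\begin{enumerate}
\item[a)] $q$ divides $r+1$ (with equality if $q=1$);
\item[b)] $x\le r+1-\sqrt{m(r+1)}$;
\item[c)] $r<2q$, that is, at most two orders can be outstanding.
\end{enumerate}
\end{theorem}

If $r\ge2q$, then $M/(r+1)<(r+q)/r\le3/2$. So the two theorems together give
$\gamma\le\frac32\UB$ for all parameters.

\subsection{Proof of the general bounds}

We need two moments of the truncated Poisson law. Let $K$ have the law of $N$ given
$N\le r$, and put $I=r-K$ and $H=H(x)=\E I$. From $kp_k=xp_{k-1}$ we get
$\E K=x-\ERL$ and $\E[K(r+1-K)]=x\,\E[r-K]$. In terms of $I$, these read
\begin{equation}\label{eq:moments}
\ERL=x-r+H,\qquad (x-r)H+\E[I(I+1)]=r .
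\end{equation}
Since $\E[I(I+1)]\ge H^2$, it follows that
\begin{equation}\label{eq:product}
H\cdot\ERL\le r .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
A set that is admissible for $(r,q)$ is admissible for $(r,1)$. So replacing $q$ by
$1$ can only increase the maximum in \eqref{eq:W}. By Theorem~\ref{thm:formula} and
\eqref{eq:erlang}, this says that $\ell/M\le\ERL/(r+1)$, which is the first bound.

Put $\delta=s/(r+1)$, so that the first bound is $\ell\le(1+\delta)\ERL$. It implies
the second if $\delta\,\ERL(x)\le\sqrt s$. Otherwise $s>0$, and by continuity there
is a lead time $u\in(0,x)$ with $\delta\,\ERL(u)=\sqrt s$. Then $H(u)\le\sqrt s$ by
\eqref{eq:product}. Each set in \eqref{eq:W} has at most $n/M+1$ elements, so
$\ell(x)\le\ell(u)+x-u$. Using the first bound at $u$, and \eqref{eq:moments},
\[
\ell(x)\le\ERL(u)+\sqrt s+x-u=x-r+H(u)+\sqrt s\le\ERL(x)+2\sqrt s .
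\]
The bounds on $\gamma$ follow from $\gamma=\ell/(\ell+M)$.
\end{proof}

\subsection{Proof of $\UB$ in three cases}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
a) Here $M=r+1$, so Theorem~\ref{thm:general} applies. Equality for $q=1$ is
\eqref{eq:erlang}.

b) Put $\rho=x/(r+1)$. The hypothesis gives $\rho<1$ and $m\le(r+1)(1-\rho)^2$. Since
$p_{r+i}\le\rho^ip_r$, the right half of \eqref{eq:sandwich} gives
\[
\ell\le m\sum_{i\ge1}i\rho^ip_r=\frac{m\rho\,p_r}{(1-\rho)^2}\le xp_r\le\ERL .
\]

c) If $r<q$, then $\ell=\LOSS=x-\E\min(N,r)\le x-\E K=\ERL$. Now let $q\le r<2q$.
Then $M=2q$, and a set is admissible when it contains no two consecutive multiples
of $q$.

\emph{Step 1: making $Y_0,Y_q,Y_{2q},\dots$ independent can only increase $\E W_n$.}
Each $E_i$ occurs in at most two of these variables, and no admissible set uses both.
Suppose that it occurs in two, and condition on all the other exponentials. The
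maximum in \eqref{eq:W} then has the form $\max(c_0,\,c_1-E_i,\,c_2-E_i)$. Replace
one occurrence of $E_i$ by an independent copy. The new maximum is at least what
remains after dropping the term with the smaller of $c_1,c_2$, and what remains has
the law of the old maximum. Repeat this for each shared $E_i$.

\emph{Step 2: two moment identities.}
Let $F_k$ be the maximum over admissible subsets of $\{0,q,\dots,(k-1)q\}$, with the
independent variables, and put $F_0=F_{-1}=0$. Then
$F_k=\max(F_{k-1},\,F_{k-2}+x-\Gamma_k)$, where the $\Gamma_k$ are independent
$\mathrm{Gamma}(r)$ variables. The increments $D_k=F_k-F_{k-1}$ satisfy
\[
D_k=(x-\Gamma_k-D_{k-1})^+ .
\]
This is the alternating service recursion studied by \citet{VA}. We treat it by the
squaring argument of \citet{Kingman62}.

The chain stays in $[0,x]$, and from every state it jumps to $0$ with probability at
least $\Pr(\Gamma_1\ge x)>0$. So it converges in total variation to a stationary law.
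Let $D$ have this law, and let $\Gamma$ be an independent $\mathrm{Gamma}(r)$
variable. By Step 1 and Theorem~\ref{thm:formula}, $\ell\le2\,\E D$.

Let $D'$ and $V$ be the positive and negative parts of $x-\Gamma-D$. Then $D'$ has
the law of $D$, and
\[
D'-V=x-\Gamma-D,\qquad D'^2+V^2=(x-\Gamma-D)^2 .
\]
Taking expectations, and using that $\Gamma$ has mean and variance $r$, we get
\begin{equation}\label{eq:V}
2\,\E D=x-r+\E V,\qquad (x-r)\E V+\E V^2=r .
\end{equation}
By \eqref{eq:moments}, it remains to show that $\E V\le H$.

\emph{Step 3: comparison with \eqref{eq:moments}.}
Condition on $D$ and put $u=x-D\in[0,x]$, so that $V=(\Gamma-u)^+$. Regard $\Gamma$
as the $r$th point of a unit Poisson process. If that process has $r-i$ points in
$[0,u]$, with $1\le i\le r$, then $V$ is $\mathrm{Gamma}(i)$, with first two moments
$i$ and $i(i+1)$. If it has $r$ or more, then $V=0$. Hence
\[
\E[V^2\mid D]=\kappa(u)\,\E[V\mid D],
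\]
where $\kappa(u)$ is the average of $i+1$ over $1\le i\le r$ with weights
$i\,u^{r-i}/(r-i)!$. Passing from $x$ to $u$ multiplies these weights by
$(u/x)^{r-i}$, which is nondecreasing in $i$. So
$\kappa(u)\ge\kappa(x)=\E[I(I+1)]/H$. Now \eqref{eq:V} and \eqref{eq:moments} give
\[
r\ \ge\ \big(x-r+\kappa(x)\big)\,\E V\ =\ \frac rH\,\E V .
\]
Thus $\E V\le H$, and $\ell\le2\,\E D\le x-r+H=\ERL$.
\end{proof}

\subsection{A counterexample for lead time reducing systems}\label{sec:gap}

Johnston's argument for $\UB$ uses \emph{lead time reducing} systems. When a sale
empties the shelf, such a system first places an order if the policy calls for one.
It then brings all outstanding orders forward by a common amount, chosen so that the
earliest arrives at once.

His Lemma 2 concerns two copies $\mathscr S_1,\mathscr S_2$ of such a system with the
same demands. At one epoch $t_0$, the outstanding orders of $\mathscr S_2$ are
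brought forward by an extra amount $d_0>0$, at most the least remaining lead time.
The lemma asserts that $\mathscr S_2$ then has at least as much average stock as
$\mathscr S_1$ on every interval $[t_0,t]$.

Take $r=q=2$ and lead time $6$. Start with $3$ units on hand and none on order. Let
the demands in $[0,21]$ occur at times
\[
1,\quad 10,\quad 12,\quad 14,\quad 15 .
\]
The order placed at time $1$ arrives at time $7$. Just after the demand at time $14$
there is one unit on hand, and the order placed at time $12$ is due at $18$. Take
$t_0=14$ and $d_0=2$. At time $15$ both systems sell their last unit and place an
order due at $21$. They proceed as follows.

\begin{center}
\begin{tabular}{|c|ccc|}
\hline
 & Due epochs & Reduction at time $15$ & Delivery epochs\\
\hline
$\mathscr S_1$ & $18,\ 21$ & $3$ & $15,\ 18$\\
$\mathscr S_2$ & $16,\ 21$ & $1$ & $15,\ 20$\\
\hline
\end{tabular}
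\end{center}

The stocks agree before time $18$. On $[18,20)$, system $\mathscr S_1$ holds $4$
units and $\mathscr S_2$ holds $2$. So the lemma fails on $[14,20]$. The failure
survives small changes in the demand epochs, and therefore has positive probability.

The faulty step is Johnston's Claim 3, which credits the reduction $d_0$ also to
orders placed after $t_0$. Here it predicts that the last order reaches
$\mathscr S_2$ two time units earlier than $\mathscr S_1$, whereas it arrives two
time units later.

The example also refutes the consequence that he draws from the lemma. On this path
the lead time reducing $(2,1)$ system makes a reduction of $2$ at time $14$ and of
$1$ at time $15$. His system $\mathscr T$, which copies those reductions, thus
coincides with $\mathscr S_2$. So $\mathscr T$ has less average stock than
$\mathscr S_1$ on $[0,20]$, contrary to the last step of his proof. The example does
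not refute the long run inequality $\gamma\le\UB$ itself.

\subsection{What $\UB$ would imply in general}

Put independent $\mathrm{Gamma}(q)$ weights on the points of $\mathbb Z^2$. For
integers $a,b\ge1$, let $\mathcal L(a,b)$ be the last-passage time from $(0,1)$ to
$(a,b)$. This is the largest total weight of a path between them that takes unit
steps up or to the right.

\begin{theorem}\label{thm:lpp}
Fix $q$, and suppose that $\gamma\le\UB$ for all $x$ and all multiples $r$ of $q$.
Then for all $a,b\ge1$,
\begin{equation}\label{eq:lpp}
\E\,\mathcal L(a,b)\le q(a+b)+2\sqrt{qab}.
\end{equation}
\end{theorem}

\begin{proof}
Take $r=aq$, so that $m=a+1$. By \eqref{eq:T}, the order epochs $t_k=T_{kq}$ satisfy
\[
t_k=\max(t_{k-1},\,t_{k-m}+x)+G_k\qquad(k\ge m),
\]
where the $G_k=E_{(k-1)q+1}+\dots+E_{kq}$ are independent $\mathrm{Gamma}(q)$
variables. Fix $k\ge0$, and put the weight $G_{k+i+mj}$ at $(i,j)$ for $0\le i\le a$
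and $1\le j\le b$. These indices are distinct. Applying the recursion along a best
path gives
\[
\E\,t_{k+a+mb}-\E\,t_k\ \ge\ bx+\E\,\mathcal L(a,b).
\]
By Theorem~\ref{thm:formula}, $\E t_k/k\to q+\ell/m$. Averaging over $k$, and using
$\ell\le\ERL$ and \eqref{eq:moments},
\[
\E\,\mathcal L(a,b)\le(a+mb)\Big(q+\frac{\ERL}{m}\Big)-bx
=q(a+b)+\frac am\,\ERL+bH .
\]
Choose $x$ so that $\ERL=m\sqrt{qb/a}$. Then $H\le\sqrt{qa/b}$ by
\eqref{eq:product}, and \eqref{eq:lpp} follows.
\end{proof}

Inequality \eqref{eq:lpp} bounds the time constant for gamma weights by that for
shifted exponential weights with the same mean and variance.
\citet[Lemma 2.3]{AK} show that such a bound is equivalent to nonpositive correlation
of adjacent Busemann increments. We know of no proof of it for any $q\ge2$, and a
proof of $\gamma\le\UB$ for all parameters would supply one.

\section{Numerical Results}\label{sec:num}

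The smallest pair not covered by parts a) and c) of Theorem~\ref{thm:exact} is
$(r,q)=(4,2)$. Table~\ref{tab:num} shows the distance between $\UB$ and the first
bound of Theorem~\ref{thm:general} for this pair. In general their ratio is at most
$1+(q-1)/(r+1)$, which tends to $1$ as $r/q$ grows.

\begin{table}[ht]
\centering
\caption{Values for $r=4$, $q=2$}\label{tab:num}
\begin{tabular}{|l|ccc|}
\hline
 & $x=2$ & $x=4$ & $x=8$\\
\hline
$\LB$ (proved lower bound) & $0.0124$ & $0.1152$ & $0.4035$\\
$\UB$ (not proved for these parameters) & $0.0308$ & $0.1716$ & $0.4338$\\
$\ERL/(\ERL+r+1)$ (proved upper bound) & $0.0367$ & $0.1991$ & $0.4790$\\
\hline
\end{tabular}
\end{table}

\section{Conclusions}

The stockout time is a maximum over separated sets of multiples of $q$. Allowing only
multiples of $M$, or allowing all nonnegative integers, gives
\[
\frac{\LOSS}{\LOSS+M}\ \le\ \gamma\ \le\ \frac{\ERL}{\ERL+r+1}
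\]
for all parameters. The left side is Johnston's lower bound. His upper bound has $M$
in place of $r+1$ on the right, and we have proved it in the three cases of
Theorem~\ref{thm:exact}. In view of Section~\ref{sec:gap}, the statement for all
parameters should be regarded as a conjecture.

\end{document}
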